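# On the frequentist coverage of credible intervals for species variety with Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gibbs-type priors are a standard tool for predicting, from a sample of size $n$, the number of new species in $m$ further observations. We determine the populations for which the resulting equal-tailed credible intervals are asymptotic confidence intervals, uniformly in $m\ge n$. The discount parameter has a hyperprior on $(0,1)$, and the prior satisfies continuity and tail conditions met by the two parameter Poisson-Dirichlet and normalized generalized Gamma priors. The population is arbitrary. The least coverage over $m\ge n$ stays away from zero if and only if the population follows a power law with square root error, in a sense that we make precise. An explicit inequality decides whether it is asymptotically at least nominal at every level. This is the case for Zipf's law, under which a simultaneous credible band for the whole accumulation curve is also valid. For populations of random strings, and for almost every population drawn from the prior, the least coverage tends to zero along a subsequence. The proofs rest on a functional Bernstein-von Mises theorem with unbounded horizon. We also show that, for the two priors above and under a power law, the usual empirical Bayes intervals have coverage tending to zero when $m/n\to\infty$, and their large $m$ approximations have coverage tending to zero uniformly in $m\ge n$.

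**MSC 2020 subject classifications:** Primary 62G20, 62F15; secondary 60G57.

**Keywords and phrases:** Bernstein-von Mises theorem, empirical Bayes, frequentist coverage, Gibbs-type priors, Poisson-Gamma class, unseen species, Zipf's law.

## 1. Introduction

Let $\mathbf X_n=(X_1,\dots,X_n)$ be a sample from a population whose species have unknown proportions $p=(p_j)_{j\ge1}$, and let $K_n$ be the number of species that it contains. A basic measure of species variety is the number $K_{n,m}=K_{n+m}-K_n$ of new species in $m$ further observations. Without assumptions on $p$ it can be predicted only for $m$ up to the order $n\log n$ (Orlitsky et al. [25]), while applications in genomics and linguistics call for longer extrapolations. Lijoi et al. [23] proposed to give $p$ a Gibbs-type prior (Gnedin and Pitman [18]) and to report the posterior distribution of $K_{n,m}$.

Much subsequent work has aimed at credible intervals for large $m$. Favaro et al. [12] found the limiting posterior distribution under the two parameter Poisson-Dirichlet (PD) prior, and Cerquetti [5] did so for general Gibbs-type priors. Favaro and James [11] showed how to simulate it in the Poisson-Gamma (PG) class of James [19], which contains the normalized generalized Gamma (GG) prior. Contardi et al. [8] gave a Gaussian approximation for the PD prior. These results describe the posterior, but they do not say whether its intervals will contain the number of species actually found. Favaro and James [11] examined this on data from a Zeta distribution, and their intervals contained the true value in every reported case. They also noticed that the PD and normalized GG priors gave almost identical answers, and they left open how large $m$ must be for the limiting distribution to be accurate.

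The closest frequentist results concern other quantities or other procedures. Franssen and van der Vaart [15] proved asymptotic normality of the empirical Bayes estimator of the PD discount parameter, and a Bernstein-von Mises theorem for that parameter. See also Balocchi et al. [2] and, for data generated by the prior, Koriyama [22]. Under power law assumptions, Favaro and Naulet [13] obtained near-minimax rates for point prediction of $K_{n,m}$, and Eriksson [10] constructed calibrated non-Bayesian prediction intervals. Colombi et al. [7] proved frequentist validity of credible upper bounds for the largest unseen proportion. We know of no earlier result on the coverage of credible intervals for $K_{n,m}$.

Here we give necessary and sufficient conditions for coverage, uniformly in $m\ge n$, among all populations. They apply to every Gibbs-type prior with a hyperprior on the discount that is regular in the sense of Section 2, and they do not depend on the prior. In particular, a power law is not assumed. We show that it is implied, together with a square root error term, by any positive lower bound on the coverage. For power laws we compute the asymptotic coverage in closed form. Under Zipf's law the hierarchical intervals are conservative at all horizons $m\ge n$, whereas plugging in estimated parameters destroys coverage as $m/n\to\infty$.

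Section 2 states the Bernstein-von Mises theorem, the characterization of coverage, and the results for empirical Bayes intervals. Section 3 applies them to Zipf's law, to random strings and to populations drawn from the prior. The Appendix contains all the proofs.

## 2. Coverage of credible intervals under Gibbs-type priors

For $a\in(0,1)$ let $\Pi_a^0$ be the law of the random partition generated by $(X_i)_{i\ge1}$ under the PD prior with parameter $(a,0)$, and let $S=\lim_n K_n/n^a$ be its $a$-diversity. By Pitman [26], the Gibbs-type prior with parameter $(a,h)$ induces the law

$$
d\Pi_a=g(a,S)\,d\Pi_a^0,\qquad g(a,s)=h(s^{-1/a}). \tag{1}
$$

Let $\Pi$ be the hierarchical model in which the discount $A$ has density $\omega$ and, given $A=a$, the partition has law $\Pi_a$. We call $\Pi$ *regular* if $\omega$ and $g$ are continuous and positive, on $(0,1)$ and $(0,1)\times(0,\infty)$ respectively, and if for each compact $J\subset(0,1)$ there is $C$ such that

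$$
\log g(a,s)\ge -C(s+1/s)^C,\qquad a\in J,\ s>0. \tag{2}
$$

In the PG class $g(a,s)=\int\exp\{\zeta-(\zeta/s)^{1/a}\}F_a(d\zeta)$, for probability measures $F_a$ on $[0,\infty)$. The conditions on $g$ then hold whenever $a\mapsto F_a$ is weakly continuous. Indeed, the integrand vanishes as $\zeta\to\infty$, locally uniformly in $(a,s)$, and $g(a,s)\ge F_a([0,x])\exp\{-(x/s)^{1/a}\}$ for all $x$. This covers the PD prior with $\theta\ge0$ and the normalized GG prior with $b>0$, where $\theta$ or $b$ is fixed or has an arbitrary proper prior independent of $A$.

Let $\mathbb P_p$ denote independent sampling from a fixed population $p$. The credible interval of level $\gamma\in(0,1)$ is the closed interval between the posterior quantiles of $K_{n,m}$ of orders $(1\mp\gamma)/2$. We write $C_{n,m}(\gamma)$ for the $\mathbb P_p$-probability that it contains $K_{n,m}$, and we set

$$
\underline C(\gamma)=\liminf_{n\to\infty}\ \inf_{m\ge n}C_{n,m}(\gamma).
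$$

Let $w_a(l)=a(1-a)_{l-1}/l!$, $l\ge1$, be the Sibuya distribution, where $(x)_l$ is the rising factorial. Its score is $q_a(l)=\sum_{i=0}^{l-1}(a-i)^{-1}$, and we put $q_a(0)=0$. For a sample with frequencies $N_{1,n},\dots,N_{K_n,n}$, let $\hat\alpha_n$ maximize the concave function $\ell_n(a)=\sum_i\log w_a(N_{i,n})$, with $\hat\alpha_n=1$ if $K_n=n$. If $(\mathcal N_x)_{x\ge0}$ is a unit rate Poisson process, the population counterparts of $K_n$ and $\ell_n'$ are

$$
\Phi(t)=\sum_j(1-e^{-tp_j}),\qquad \Psi_n(a)=\sum_j\mathbb E[q_a(\mathcal N_{np_j})]. \tag{3}
$$

On $(0,1)$ the function $\Psi_n$ decreases from $+\infty$ to $-\infty$. Its zero $\alpha_n$ is the centering used in Franssen and van der Vaart [15], and it can be read as the exponent of the population at scale $n$. For $\lambda\ge1$ define

$$
D_n(\lambda)=\log\frac{K_{\lfloor\lambda n\rfloor}}{K_n}-\hat\alpha_n\log\lambda,\qquad
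\beta_n(\lambda)=\log\frac{\Phi(\lambda n)}{\Phi(n)}-\alpha_n\log\lambda. \tag{4}
$$

Whenever $m$ appears, $\lambda$ stands for $1+m/n$. Unless stated otherwise, weak convergence of processes refers to the norm $\|x\|=\sup_{\lambda\ge1}|x(\lambda)|/(1+\log\lambda)$.

For $\alpha\in(0,1)$ let $I=\pi/(\alpha\sin\pi\alpha)$. This is the Fisher information of $w_\alpha$; see Proposition 2.4 in Koriyama [22]. Put

$$
\tau^2(\lambda)=1-\lambda^{-\alpha}+\frac{\log^2\lambda}{I}, \tag{5}
$$

$$
\begin{aligned}
\sigma^2(\lambda)={}&1-\lambda^{-\alpha}+2^\alpha(1+\lambda^{-\alpha})-2(1+1/\lambda)^\alpha\\
&+\frac{\log\lambda}{I}\left\{2\log\frac{2\lambda}{1+\lambda}+(1-2^{-\alpha})\log\lambda\right\}.
\end{aligned} \tag{6}
$$

We shall see that $\sigma/\tau$ extends continuously to $[2,\infty]$ with values in $(0,1)$. Finally, let $B$ be a standard Brownian motion, let $\xi$ be an independent standard Gaussian variable, and define $z_\gamma$ by $\mathbb P[|\xi|\le z_\gamma]=\gamma$.

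**Theorem 1.** *Let $\Pi$ be regular, and suppose that, for some $\alpha\in(0,1)$ and $c>0$,*

$$
\Phi(n)\sim cn^\alpha,\qquad(\alpha_n-\alpha)\log n\to0. \tag{7}
$$

*(i) The posterior law of $\sqrt{K_n}\,D_n$ converges weakly, in $\mathbb P_p$-probability, to the law of*

$$
Z(\lambda)=B(1-\lambda^{-\alpha})+I^{-1/2}\xi\log\lambda .
$$

*(ii) Under $\mathbb P_p$, the process $\sqrt{K_n}\,(D_n-\beta_n)$ converges weakly to a centered Gaussian process $Y$ with variance function $\sigma^2$. The covariance of $Z$ minus that of $Y$ is positive semidefinite.*

*(iii) For every $\gamma$, uniformly in $m\ge n$,*

$$
C_{n,m}(\gamma)=\mathbb P\left[\,\left|\sqrt{\Phi(n)}\,\beta_n(\lambda)+\sigma(\lambda)\xi\right|\le z_\gamma\tau(\lambda)\right]+o(1). \tag{8}
$$

The limit does not involve $\omega$ or $g$, and there is no upper bound on $m$. Under (7), every regular prior therefore gives intervals that are asymptotically equivalent, on the logarithmic scale, to the interval with endpoints

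$$
K_n\lambda^{\hat\alpha_n}\exp\left\{\pm z_\gamma\hat\tau(\lambda)/\sqrt{K_n}\right\}-K_n,
$$

where $\hat\tau$ is $\tau$ evaluated at $\hat\alpha_n$. No simulation is needed to compute it.

Our main result drops assumption (7). Let $\mathcal H$ be the class of populations such that, for some $\alpha\in(0,1)$ and $c>0$,

$$
\Phi(n)=cn^\alpha+O(n^{\alpha/2}),\qquad\alpha_n=\alpha+O(n^{-\alpha/2}). \tag{9}
$$

We say that these populations follow a *power law with square root error*. Let $\mathcal H_0$ be the subclass in which both $O$ terms are replaced by $o$.

**Theorem 2.** *Let $\Pi$ be regular and let $p$ be any discrete distribution.*

*(i) If $p\notin\mathcal H$, then $\underline C(\gamma)=0$ for every $\gamma$. If in addition $\Phi$ is regularly varying with index in $(0,1)$, then already $\liminf_n\min\{C_{n,n}(\gamma),C_{n,3n}(\gamma)\}=0$.*

*(ii) If $p\in\mathcal H$, then $\underline C(\gamma)>0$ for every $\gamma$, and $\underline C(\gamma)\to1$ as $\gamma\to1$.*

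*(iii) One has $\underline C(\gamma)\ge\gamma$ for every $\gamma$ if and only if $p\in\mathcal H$ and*

$$
\limsup_{n\to\infty}\ \sup_{m\ge n}\ \frac{\Phi(n)\,\beta_n^2(\lambda)}{\sigma^2(\lambda)\log\{\tau^2(\lambda)/\sigma^2(\lambda)\}}\le1. \tag{10}
$$

*(iv) If $p\in\mathcal H_0$, then $\underline C(\gamma)>\gamma$ for every $\gamma$. Moreover, if $r_n$ is the posterior $\gamma$-quantile of $\|D_n\|$, then $\liminf_n\mathbb P_p[\|D_n\|\le r_n]\ge\gamma$.*

The event in (iv) is a simultaneous credible band for the entire sequence $(K_{n,m})_{m\ge1}$. The theorem has a simple interpretation. The prior expects a population to fluctuate around a power law by a square root amount, and the posterior adds the variance $\tau^2-\sigma^2$ to allow for this. A smoother population is overcovered, a rougher one is not covered, and (10) is the exact boundary. For the number of species alone, the corresponding Gaussian decomposition appears in Durieu and Wang [9].

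We now turn to the procedures of Favaro et al. [12] and Favaro and James [11]. There the PD parameter $(a,\theta)$, with $\theta>-a$, or the normalized GG parameter $(a,b)$, with $b>0$, is chosen by maximizing the marginal likelihood. We allow any choice that attains the supremum up to a factor $1-o(1)$, and we write $\tilde\alpha_n$ for the fitted discount. The *plug-in interval* uses the quantiles of $K_{n,m}$ under the fitted posterior. The *limiting interval* uses those of $m^{\tilde\alpha_n}S$.

**Theorem 3.** *Suppose that (7) holds. For both the PD and the normalized GG prior:*

*(i) The coverage of the plug-in interval satisfies (8), uniformly in $m\ge n$, with $\tau(\lambda)$ replaced by $(1-\lambda^{-\alpha})^{1/2}$. In particular, it tends to zero if $m/n\to\infty$.*

*(ii) The coverage of the limiting interval tends to zero uniformly in $m\ge n$.*

*(iii) Along a sequence $m=m_n\ge n$, the Kolmogorov distance between the fitted posterior laws of $K_{n,m}$ and $m^{\tilde\alpha_n}S$ tends to zero in probability if and only if $m/n^{3/2}\to\infty$.*

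Part (iii) answers, for large $n$ and under (7), the question of how large $m$ must be. The limiting distribution becomes accurate only for $m\gg n^{3/2}$, and by then the neglected uncertainty about the discount dominates the prediction error. The proof also shows that both fitted posteriors are close in total variation to PD posteriors with $\theta=0$ and discounts $\hat\alpha_n+o_P(K_n^{-1/2})$. This accounts for the agreement between the two priors observed in [11].

## 3. Illustration

We consider three kinds of population. The first includes the Zeta distribution. The second is the random string model of Miller [24]. In it, symbols are drawn independently from an alphabet of $d\ge2$ letters, with probabilities $u_1,\dots,u_d>0$, until a stop symbol of probability $u_0=1-\sum_{i\ge1}u_i>0$ occurs. The species are the resulting strings. The third is a draw from the prior itself.

**Corollary 1.** *Let $\Pi$ be regular.*

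*(i) If $p_j=Lj^{-1/\alpha}\{1+O(j^{-1/2})\}$, with $L>0$ and $\alpha\in(0,1)$, then $p\in\mathcal H$. If the error is $o(j^{-1/2})$, then $p\in\mathcal H_0$.*

*(ii) For every random string population, $\underline C(\gamma)=0$ for every $\gamma$.*

*(iii) For almost every $p$ drawn from the prior, $\liminf_n\min\{C_{n,n}(\gamma),C_{n,3n}(\gamma)\}=0$ for every $\gamma$.*

The simulation study in [11] uses the Zeta distribution with parameter $1.6$, so that $\alpha=0.625$, and the ratios $m/n=10$ and $m/n=40$. This population belongs to $\mathcal H_0$, so the bias term in (8) vanishes in the limit. Table 1 reports the resulting coverages. They are evaluations of our formulas as $n\to\infty$, and they do not contradict the outcomes reported in [11] for $n=2000$.

**Table 1.** *Limiting coverage of 95% intervals for the Zeta distribution with parameter 1.6*

| $m/n$ | 1 | 10 | 40 | 100 | $\to\infty$ |
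|---|---|---|---|---|---|
| Hierarchical interval | 0.955 | 0.972 | 0.982 | 0.986 | 0.999 |
| Plug-in interval | 0.927 | 0.847 | 0.773 | 0.721 | 0 |
| Limiting interval | 0 | 0 | 0 | 0 | 0 |

The species in the prosody example of [11] are strings over three letters. Part (ii) shows that good behaviour under the Zeta distribution does not carry over to the simplest model for such data. Part (iii) is a species sampling analogue of the phenomenon found by Cox [27] and Freedman [16] in Gaussian models. For each $n$ and $m$ the coverage averaged over the prior is at least $\gamma$, and yet almost every individual population has sample sizes at which it is nearly zero.

## Appendix

We write $k=K_n$, and $C$ denotes constants that may change from line to line. Lemmas 1–3 concern deterministic sequences of samples, with $n$ possibly restricted to a subsequence. We apply them to random samples by passing to almost surely convergent subsequences. We often use that $-\ell_n''\ge k$ on $(0,1)$, and that $|\ell_n'|\le Cn$ and $|\ell_n'''|\le Ck$ on compact subsets.

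Under $\Pi_a^0$, a partition with block sizes $n_1,\dots,n_k$ has probability $a^{k-1}\Gamma(k)\prod_i(1-a)_{n_i-1}/\Gamma(n)$. Conditioning on $S=s$ multiplies this probability by

$$
R_{n,k}(a,s)=\frac{as^k\,\Gamma(n)}{\Gamma(k)\Gamma(n-ak)}\int_0^1(1-z)^{n-ak-1}\frac{f_a(tz)}{f_a(t)}\,dz,\qquad t=s^{-1/a}, \tag{11}
$$

where $f_a$ is the density with Laplace transform $\exp(-u^a)$. See Pitman [26], or equation (19) in [11]. Up to a factor depending only on the sample, the marginal likelihood under $\Pi_a$ is therefore $L_n(a)=a^{-1}e^{\ell_n(a)}H_{n,k}(a)$, where

$$
H_{n,k}(a)=\int R_{n,k}(a,s)\,\Pi_a[S\in ds]=\mathbb E_a^0[g(a,S)\mid\mathbf X_n]=\frac{\Pi_a[K_n=k]}{\Pi_a^0[K_n=k]}. \tag{12}
$$

The posterior law of $S$ has density $R_{n,k}/H_{n,k}$ with respect to its prior law. The first lemma bounds these quantities uniformly over Gibbs-type priors.

**Lemma 1.** *Let $0<\eta<1/8$ and $\epsilon=\eta^2/5$. The following hold for all $n$ large enough, depending only on $\eta$, and all samples with $n^\eta\le k\le n^{1-\eta}$.*

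*(a) For $a\ge\eta$ one has $\log L_n(a)\le\ell_n(a^\circ)+kn^{-\epsilon}$, where $a^\circ=\min(a,1-1/n)$. If $\hat\alpha_n\ge3\eta$, the same holds for $a<\eta$ with $a^\circ=3\eta$.*

*(b) If $\eta\le a\le1-\eta$ and $|\log(sn^a/k)|\ge n^{-\epsilon}$, then $R_{n,k}(a,s)\le e^{-\sqrt k}$.*

*Proof.* (a) If $\chi_1,\dots,\chi_k$ are independent with law $w_a$, then

$$
\Pi_a^0[K_n=k]=\frac n{ak}\,\mathbb P[\chi_1+\dots+\chi_k=n].
$$

The sequence $w_a$ decreases, $w_a(n)\ge a(1-a)n^{-2}$, and $\mathbb P[\chi_1>x]\le x^{-a}$. Restricting to $\chi_1,\dots,\chi_{k-1}\le n/k$ gives, for $a\ge\eta$,

$$
a\,\Pi_a^0[K_n=k]\ge\frac{a(1-a)}{nk}(1-n^{-\eta^2})^k\ge(1-a)\exp(-3kn^{-\eta^2}).
$$

Since $H_{n,k}(a)\le1/\Pi_a^0[K_n=k]$, this proves the claim for $\eta\le a\le1-1/n$. As $k<n$, the function $a^{-k}e^{\ell_n(a)}/(1-a)$ is nonincreasing. Hence $e^{\ell_n(a)}/(1-a)\le3ne^{\ell_n(a^\circ)}$ for $a>1-1/n$, and the claim follows there too.

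Now let $a<\eta$. The function $a^{1-k}\Pi_a^0[K_n=k]$ is nonincreasing, so $a^{k-1}H_{n,k}(a)\le2\eta^k\exp(3kn^{-\eta^2})$. The function $d(a)=\ell_n(a)-k\log a$ is concave, and $\hat\alpha_n\ge3\eta$ gives $d'(3\eta)\ge-k/(3\eta)$. Thus $d(a)\le d(3\eta)+k$, and

$$
L_n(a)\le2(e/3)^k\exp\{\ell_n(3\eta)+3kn^{-\eta^2}\}.
$$

(b) Put $\nu=a/(1-a)$, $\kappa=(1-a)a^\nu$, $v=s^{1/(1-a)}$, $y=sn^a/k$ and $n'=n-ak-1$. By Kanter [20], if $T$ has density $f_a$, then $T^{-\nu}$ is a mixture of exponential variables with rates

$$
\left\{\sin^a(au)\sin^{1-a}((1-a)u)/\sin u\right\}^{1/(1-a)},\qquad0<u<\pi.
$$

These rates are at least $\kappa$, because $\sin(au)\ge a\sin u$ and likewise for $1-a$. Therefore $f_a(tz)/f_a(t)\le z^{-\nu-1}e^{-\kappa vx}$, where $x=z^{-\nu}-1$. Changing variables in (11), and using $\Gamma(n)\le n^{ak}\Gamma(n-ak)$, we get

$$
R_{n,k}(a,s)\le\frac{(ky)^k}{\Gamma(k)}\int_0^\infty(1-z)^{n'}e^{-\kappa vx}\,dx. \tag{13}
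$$

Suppose first that $v\le k\log^2n$. The weighted arithmetic-geometric mean inequality gives $n'z+\kappa vz^{-\nu}\ge s(n')^a$, so the integrand is at most $\exp\{\kappa v-s(n')^a\}$. It is also at most $e^{-\kappa vx}$. Combining the two bounds with exponents $1-1/k$ and $1/k$, we see that the integral is at most

$$
\frac k{\kappa v}\exp\left\{\kappa v-(1-1/k)\,ky\,(n'/n)^a\right\}.
$$

Now $v=ky(v/n)^a\le Ckyn^{-\eta^2/2}$. Moreover $-\log v\le C(\log n+|\log y|)$ and $k^k/\Gamma(k)\le ke^k$. Since $y+|\log y|\ge1$, it follows that

$$
\log R_{n,k}(a,s)\le-k\left\{y-1-\log y-Cn^{-\eta^2/2}(y+|\log y|)\right\}.
$$

For $|\log y|\ge n^{-\epsilon}$ one has $y-1-\log y\ge C^{-1}n^{-2\epsilon}(y+|\log y|)$. As $2\epsilon<\eta^2/2$, the right side above is at most $-kn^{-2\epsilon}/C\le-\sqrt k$.

Suppose next that $v>k\log^2n$, so that $ky\le nv$. For $x\le1$ we have $1-z\le\min(Cx,\varrho)$, with $\varrho<1$ depending only on $\eta$. The range $x\le1$ thus contributes at most $\varrho^{n'-k}(Ck/v)^k$ to the integral in (13). The range $x>1$ contributes at most $e^{-\kappa v/2}(Ck/v)^k$. Hence $R_{n,k}(a,s)\le(Cnk)^k(\varrho^{n'-k}+e^{-\kappa v/2})\le e^{-k}$. ∎

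The next lemma uses the martingale on which Bercu and Favaro [3] base their analysis of $K_n$.

**Lemma 2.** *Let $k\to\infty$, $k/n\to0$ and $a=a_n\to\alpha\in(0,1)$. Under $\Pi_a^0[\,\cdot\mid\mathbf X_n]$, the process*

$$
W_n(\lambda)=\sqrt k\log\frac{K_{\lfloor\lambda n\rfloor}}{k\lambda^a},\qquad W_n(\infty)=\sqrt k\log\frac{Sn^a}k,
$$

*converges weakly to $B(1-\lambda^{-\alpha})$ in the uniform norm on $[1,\infty]$.*

*Proof.* Observation $j+1$ is new with conditional probability $aK_j/j$. Let $c_N=\prod_{j=n}^{N-1}(1+a/j)$. Then $c_N=(N/n)^a\{1+O(1/n)\}$ uniformly in $N\ge n$, and $M_N=K_N/(kc_N)$ is a martingale with mean one. The martingale $\sqrt k(M_N-1)$ has jumps bounded by $k^{-1/2}$ and predictable quadratic variation

$$
\sum_{j=n}^{N-1}M_j\left(1-\frac{aK_j}j\right)\frac{c_j}{c_{j+1}}\left(\frac1{c_j}-\frac1{c_{j+1}}\right).
$$

By Doob's inequality, $k\,\mathbb E[\sup_{j\ge N}(M_j-M_N)^2]\le4/c_N$. In particular $\sup_j|M_j-1|\to0$ and $\sup_jK_j/j\le(k/n)\sup_jM_j\to0$ in probability. The quadratic variation at $N=\lfloor\lambda n\rfloor$ thus tends to $1-\lambda^{-\alpha}$. The martingale functional central limit theorem gives convergence for $\lambda$ in compact sets, and the same Doob bound extends it to $[1,\infty]$. It remains to take logarithms. ∎

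**Lemma 3.** *Let $\Pi$ be regular and let $\log k/\log n\to\alpha\in(0,1)$. There is $\delta>0$, depending only on $\alpha$ and $\Pi$, such that:*

*(a) If $\liminf\hat\alpha_n>\alpha$, then $\Pi[A\le\alpha\mid\mathbf X_n]\to0$. If $\limsup\hat\alpha_n<\alpha$, then $\Pi[A\ge\alpha\mid\mathbf X_n]\to0$.*

*(b) If $\hat\alpha_n\to\alpha$, then, with posterior probability tending to one,*

$$
|A-\hat\alpha_n|\le n^{-\delta},\qquad|\log(Sn^A/k)|\le n^{-\delta},\qquad\sup_{1\le\lambda\le4}|D_n(\lambda)|\le2n^{-\delta}.
$$

*Proof.* Fix $\eta$ with $4\eta<\alpha<1-4\eta$, take $\delta<\epsilon/2$, and let $J=[\alpha-\delta,\alpha+\delta]$. Suppose that $a$ and $\log k/\log n$ lie in $J$. By Lemma 2, uniformly for large $n$, the event $|\log(Sn^a/k)|\le1$ has $\Pi_a^0$-posterior probability at least $1/2$. On this event $S+1/S\le6n^{2\delta}$. If $\delta$ is small enough, (2) and (12) give $H_{n,k}(a)\ge\exp(-k^{1/4})$. By Lemma 1(b),

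$$
\Pi_a\left[\,|\log(Sn^a/k)|>n^{-\epsilon}\mid\mathbf X_n\right]\le\exp(k^{1/4}-\sqrt k). \tag{14}
$$

For $a'\in J$, integration over an interval of length $1/n$ gives $\int\omega L_n\ge\exp\{\ell_n(a')-2k^{1/4}\}$. By Lemma 1(a), if $E\subset[\eta,1)$ or $\hat\alpha_n\ge3\eta$, then

$$
\Pi[A\in E\mid\mathbf X_n]\le\exp\Big\{\sup_{a\in E}\ell_n(a^\circ)-\ell_n(a')+2kn^{-\epsilon}\Big\}.
$$

For (a), take $E=(0,\alpha]$ and $a'=\alpha+\delta'$, or $E=[\alpha,1)$ and $a'=\alpha-\delta'$, with $\delta'>0$ small. The exponent is then at most $-k\delta'^2/2+2kn^{-\epsilon}$. For (b), take $E=\{a:|a-\hat\alpha_n|>n^{-\delta}\}$ and $a'=\hat\alpha_n$. The exponent is at most $-kn^{-2\delta}/2+2kn^{-\epsilon}$, which tends to $-\infty$. This and (14) give the first two bounds.

For the third, fix $a\in J$ and let $N^*$ be the first $N\ge n$ such that $|\log\{K_Nn^a/(kN^a)\}|>2n^{-\epsilon}$. On $\{N^*=N\le4n\}$ we have $k\le K_N\le5k$, so (14) applies to $\mathbf X_N$. With conditional probability at least $1/2$ we then have $|\log(SN^a/K_N)|\le n^{-\epsilon}$, and hence $|\log(Sn^a/k)|>n^{-\epsilon}$. Using (14) again at time $n$ gives

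$$
\Pi_a[N^*\le4n\mid\mathbf X_n]\le2\exp(k^{1/4}-\sqrt k).
$$

Together with the bound on $A$, this proves the claim. ∎

We now turn to sampling from $p$. Let $\mathcal N_j(t)$ be independent Poisson processes with rates $p_j$, and let $T_1<T_2<\cdots$ be the points of their superposition. The sample of size $n$ then has counts $\mathcal N_j(T_n)$. For a sequence $f$ with $f(0)=0$, put

$$
|f|_*=\sup_{l\ge0}(l+1)|f(l+1)-f(l)|,\qquad U_f(t)=\sum_jf(\mathcal N_j(t)).
$$

The norms of $\mathbb 1(l>0)$, $q_a$ and $\partial_aq_a$ are bounded, locally uniformly in $a$.

**Lemma 4.** *For every $p$, and with $f$ allowed to depend on $n$,*

$$
\operatorname{Var}U_f(n)\le|f|_*^2\,\Phi(n),\qquad U_f(T_n)-U_f(n)=o_P\big(|f|_*\sqrt{\Phi(n)}\big).
$$

*In particular, if $p$ has infinite support, then $K_n/\Phi(n)\to1$ and $\{\ell_n'(a)-\Psi_n(a)\}/\Phi(n)\to0$ in probability, for every $a\in(0,1)$.*

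*Proof.* The first claim follows from the Poisson Poincaré inequality $\operatorname{Var}f(\mathcal N_x)\le x\,\mathbb E[\{f(\mathcal N_x+1)-f(\mathcal N_x)\}^2]$ and the identity $x\,\mathbb E[(1+\mathcal N_x)^{-1}]=1-e^{-x}$. By the same identity, the expected total variation of $U_f$ on an interval is at most the integral of $|f|_*\Phi(t)/t$ over it. Since $T_n-n=O_P(\sqrt n)$, the difference in the second claim is $O_P(|f|_*\Phi(n)/\sqrt n)$. Finally, $\Phi(n)=o(n)$ by dominated convergence. ∎

For the two marginal limits in the next lemma, compare Karlin [21], Chebunin and Kovalevskii [6], and Franssen and van der Vaart [15]. See Gnedin et al. [17] for background. We need the joint limit, over an unbounded range of $\lambda$, and its covariance.

**Lemma 5.** *Let $\Phi$ be regularly varying with index $\alpha\in(0,1)$. Then $\alpha_n\to\alpha$, and $-\ell_n''(\alpha)/K_n\to I$ in probability. The process $\sqrt{\Phi(n)}\log\{K_{\lfloor\lambda n\rfloor}/\Phi(\lambda n)\}$, in the uniform norm on $[1,\infty)$, and the variable $\sqrt{\Phi(n)}(\hat\alpha_n-\alpha_n)$ have a joint centered Gaussian limit. The limiting variance of the latter is $(1-2^{-\alpha})/I$. Moreover, the conclusion of Theorem 1(ii) holds, and $\sigma/\tau$ is continuous on $[2,\infty]$ with values in $(0,1)$.*

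*Proof.* Let $\rho_n=\Phi(n)^{-1}\sum_j\delta_{np_j}$ and $\rho(dx)=\alpha x^{-\alpha-1}dx/\Gamma(1-\alpha)$. Note that

$$
\int(1-e^{-ux})\rho(dx)=u^\alpha,\qquad\int\mathbb P[\mathcal N_x=l]\,\rho(dx)=w_\alpha(l),\quad l\ge1.
$$

The probability measure $(1-e^{-x})\rho_n(dx)$ has Laplace transform $\{\Phi(n+un)-\Phi(un)\}/\Phi(n)$, so it converges weakly to $(1-e^{-x})\rho(dx)$. Potter's bounds (Bingham et al. [4]) give $\rho_n[x,\infty)\le2\Phi(n/x)/\Phi(n)\le Cx^{-3\alpha/4}$ for $1\le x\le n$. Hence

$$
\int F\,d\rho_n\to\int F\,d\rho\quad\text{for continuous }F\text{ with }|F(x)|\le C\min(x,x^{\alpha/2}). \tag{15}
$$

We next compute three integrals. Let $\mu(x)=\mathbb E[q_\alpha(\mathcal N_x)]$. We claim that

$$
\sum_lw_\alpha(l)q_\alpha^2(l)=I,\qquad\int\mu(x)(1-e^{-ux})\rho(dx)=u^\alpha\log\frac u{1+u},\qquad\int\mu^2d\rho=2^{-\alpha}I. \tag{16}
$$

Differentiating $\sum_lw_\alpha(l)z^l=1-(1-z)^\alpha$ in $\alpha$ gives $\sum_lw_\alpha(l)q_\alpha(l)z^l=-(1-z)^\alpha\log(1-z)$, and in particular $\int\mu\,d\rho=0$. Since $\int\mu(x)e^{-ux}\rho(dx)=\sum_lw_\alpha(l)q_\alpha(l)(1+u)^{\alpha-l}$, the second identity follows. For the other two, define

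$$
\mathcal T[F]=\frac{F(1)}\alpha+\int_0^1\frac{F(1)-F(u)/u}{(1-u)^{1+\alpha}}\,du.
$$

Then $q_\alpha(l)=\mathcal T[1-(1-u)^l]$ and $\mu(x)=\mathcal T[1-e^{-ux}]$. In both cases the integrand has constant sign, which justifies the use of Fubini's theorem below. Analytic continuation of the Beta integral gives

$$
\mathcal T[u^r]=\frac{\Gamma(1-\alpha)\Gamma(r)}{\alpha\,\Gamma(r-\alpha)},\qquad r>0.
$$

Differentiating at $r=\alpha$, we find $\sum_lw_\alpha(l)q_\alpha^2(l)=\mathcal T[u^\alpha\log u]=I$. Expanding the logarithm gives $\mathcal T[u^\alpha\log(1+yu)]=I\{1-(1+y)^{-\alpha}\}$ for $0<y<1$, and by continuity for $y=1$. Thus $\int\mu^2d\rho=\mathcal T[u^\alpha\log u-u^\alpha\log(1+u)]=2^{-\alpha}I$, which proves (16).

By (15), $\Psi_n(a)/\Phi(n)\to\sum_lw_\alpha(l)q_a(l)$. This limit is strictly decreasing in $a$ and vanishes at $\alpha$, so $\alpha_n\to\alpha$. By Lemma 4 and (15), $-\ell_n''(\alpha)/K_n$ converges to the Fisher information $I$. Since $\Psi_n(\alpha_n)=0$ and $|q_{\alpha_n}-q_\alpha|_*\to0$, Lemma 4 also gives

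$$
\ell_n'(\alpha_n)=U_{q_\alpha}(n)-\mathbb E[U_{q_\alpha}(n)]+o_P\big(\sqrt{\Phi(n)}\big).
$$

We have $|\hat\alpha_n-\alpha_n|\le|\ell_n'(\alpha_n)|/k$, and Taylor's formula then yields $\hat\alpha_n-\alpha_n=\ell_n'(\alpha_n)/\{I\Phi(n)\}+o_P(\Phi(n)^{-1/2})$.

Let $K^*(t)$ be the number of species seen by time $t$, put $\bar K=K^*-\Phi$, and let $G_n(\lambda)=\sqrt{\Phi(n)}\,\bar K(\lambda n)/\Phi(\lambda n)$. Both $G_n$ and $U_{q_\alpha}(n)$ are sums of independent terms. Applying (15) to their covariances and third moments, Lyapunov's theorem gives joint Gaussian finite-dimensional limits. Symmetrization and Doob's inequality for the simple random walk give, with $\Delta=\Phi(t)-\Phi(s)$,

$$
\mathbb E\Big[\sup_{s\le u\le t}|\bar K(u)-\bar K(s)|^4\Big]\le C\,\mathbb E[\{K^*(t)-K^*(s)\}^2]\le C(\Delta+\Delta^2). \tag{17}
$$

Divide a compact subinterval of $[1/2,\infty)$ into cells of length $h$. On each cell $\Delta\le2h\Phi(n)$, by concavity. The bounds (17), divided by $\Phi(n)^2$, thus sum to $O(h+1/\Phi(n))$, which proves asymptotic equicontinuity of $G_n$ on compact sets. With $s=0$, (17) also bounds the $L^4$ norm of $\sup_{2^i\le\lambda\le2^{i+1}}|G_n(\lambda)|$ by $C\{\Phi(n)/\Phi(2^in)\}^{1/2}\le C2^{-i\alpha/4}$. Hence $G_n$ converges in the uniform norm on $[1/2,\infty)$.

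Now $K_N=K^*(T_N)$ and $\sup_{N\ge n}|T_N/N-1|=O_P(n^{-1/2})$, while $|\log\Phi(t)-\log\Phi(s)|\le|\log(t/s)|$. The time change is therefore negligible, and the joint convergence follows. By (16), the limiting variance of $\sqrt{\Phi(n)}(\hat\alpha_n-\alpha_n)$ is $(I-2^{-\alpha}I)/I^2$.

It follows that $\sqrt{K_n}(D_n-\beta_n)$ converges to a centered Gaussian process $Y$ with covariance $\int\operatorname{Cov}(\psi_\lambda,\psi_{\lambda'})\,\rho(dx)$, where

$$
\psi_\lambda=\lambda^{-\alpha}\mathbb 1(\mathcal N_{\lambda x}>0)-\mathbb 1(\mathcal N_x>0)-I^{-1}q_\alpha(\mathcal N_x)\log\lambda.
$$

For $\lambda\le\lambda'$, using $\int\mu\,d\rho=0$,

$$
\int\mathbb E[\psi_\lambda\psi_{\lambda'}]\,\rho(dx)=1-\lambda^{-\alpha}+I^{-1}\log\lambda\log\lambda',
$$

which is the covariance of $Z$. The difference between the two covariances is thus the positive semidefinite kernel $\int\mathbb E[\psi_\lambda]\mathbb E[\psi_{\lambda'}]\,\rho(dx)$. By (16), its diagonal is

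$$
2(1+1/\lambda)^\alpha-2^\alpha(1+\lambda^{-\alpha})-\frac{2\log\lambda}I\log\frac{2\lambda}{1+\lambda}+\frac{2^{-\alpha}\log^2\lambda}I,
$$

and (6) follows. For $\lambda>1$ the variable $\psi_\lambda$ is nondegenerate, and its mean tends to infinity with $x$. Hence $0<\sigma<\tau$. Finally, $\sigma^2/\tau^2\to1-2^{-\alpha}$ as $\lambda\to\infty$. ∎

*Proof of Theorem 1.* Part (ii) is contained in Lemma 5. For (i), by (7) and Lemmas 4 and 5, it suffices to consider deterministic samples with

$$
k\sim cn^\alpha,\qquad(\hat\alpha_n-\alpha)\log n\to0,\qquad-\ell_n''(\alpha)/k\to I. \tag{18}
$$

Let $\Pi^*$ be the regular prior with $g\equiv1$ and discount density $2a$. The posterior under $\Pi$ has density proportional to $\omega(A)g(A,S)/A$ with respect to the posterior under $\Pi^*$. Both give probability tending to one to the event in Lemma 3(b), taken with the smaller of the two values of $\delta$. On this event $(A,S)\to(\alpha,c)$ uniformly, by (18). Since $\omega$ and $g$ are continuous and positive, the total variation distance between the two posteriors tends to zero.

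Under $\Pi^*$ the posterior density of $A$ is proportional to $e^{\ell_n(a)}$. We have $\ell_n(\hat\alpha_n+x/\sqrt k)-\ell_n(\hat\alpha_n)\to-Ix^2/2$, and the left side is at most $-x^2/2$. By dominated convergence, $\sqrt k(A-\hat\alpha_n)$ converges in law to $I^{-1/2}\xi$. Given $A=a_n$, for any $a_n\to\alpha$, Lemma 2 gives the same limit for $W_n$, so the two are asymptotically independent. Part (i) follows from

$$
\sqrt k\,D_n(\lambda)=W_n(\lambda)+\sqrt k(A-\hat\alpha_n)\log\lambda.
$$

For (iii), it suffices to consider sequences $m_n$ along which $\lambda$ converges in $[2,\infty]$. Given the sample, $D_n(\lambda)$ is an increasing function of $K_{n,m}$. By (i), the interval contains $K_{n,m}$ exactly when $\sqrt{\Phi(n)}D_n(\lambda)/\tau(\lambda)$ lies between two bounds of the form $\pm z_\gamma+o_P(1)$. By (ii), $\sqrt{\Phi(n)}\{D_n(\lambda)-\beta_n(\lambda)\}/\sigma(\lambda)$ is asymptotically standard Gaussian under $\mathbb P_p$. Its distribution function converges uniformly, and $\sigma/\tau$ is bounded away from zero. This gives (8), whatever the size of $\beta_n(\lambda)$. ∎

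*Proof of Theorem 2.* We prove (i) in two steps.

*Step 1: if $\underline C(\gamma)>0$, then $\Phi$ is regularly varying with index in $(0,1)$.* Suppose that $C_{n,m}(\gamma)\ge c_0>0$ for all $m\ge n\ge n_0$. Let $a_n^\pm\in(0,1)$ be the posterior quantiles of $A$ of orders $(1\pm\gamma)/2$. Fix $n\ge n_0$ and let $m\to\infty$. Under the posterior, $\log K_{n,m}/\log m\to A$ almost surely, and $A$ has a positive density. For each of the finitely many partitions of the sample, the endpoints of the interval are therefore $m^{a_n^\pm+o(1)}$.

It follows that $p$ has infinite support. By Lemma 4, $K_{n,m}/\Phi(m)\to1$ in $\mathbb P_p$-probability. Every limit point $\alpha'$ of $\log\Phi(m)/\log m$ thus satisfies

$$
\mathbb P_p[a_n^-\le\alpha'\le a_n^+]\ge c_0\qquad\text{for all }n\ge n_0. \tag{19}
$$

In particular, $\alpha'\in(0,1)$.

Fix one limit point $\alpha$, and let $n\to\infty$ along a subsequence on which $\log\Phi(n)/\log n\to\alpha$. Let $r>0$ be small. By Lemma 3(a) and (19), the event $|\hat\alpha_n-\alpha|\le r$ has probability at least $c_0/2$ for large $n$. On this event $\pm\ell_n'(\alpha\mp2r)\ge rK_n$. By Lemma 4, the deterministic inequalities $\pm\Psi_n(\alpha\mp2r)\ge r\Phi(n)/2$ must then hold for large $n$. By Lemma 4 again, $|\hat\alpha_n-\alpha|\le2r$ with probability tending to one.

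Thus $\hat\alpha_n\to\alpha$ in probability along the subsequence, and Lemma 3(b) gives $a_n^\pm\to\alpha$ in probability. By (19) there is no other limit point, so these conclusions hold along the whole sequence.

Now take $m=\lfloor\lambda n\rfloor-n$, with $\lambda\in[2,4]$ fixed. By Lemma 3(b), with probability tending to one, every value in the credible interval satisfies $|D_n(\lambda)|\le2n^{-\delta}$. Hence

$$
\liminf_n\mathbb P_p\left[|D_n(\lambda)|\le2n^{-\delta}\right]>0. \tag{20}
$$

Since $D_n(\lambda)=\log\{\Phi(\lambda n)/(\lambda^\alpha\Phi(n))\}+o_P(1)$, we get $\Phi(\lambda n)/\Phi(n)\to\lambda^\alpha$. This extends to real $n$ by concavity, and to all $\lambda>0$ by taking products and quotients.

*Step 2: if $\Phi$ is regularly varying with index $\alpha\in(0,1)$ and $\liminf_n\min\{C_{n,n}(\gamma),C_{n,3n}(\gamma)\}>0$, then $p\in\mathcal H$.* We first show that, for any $r>0$,

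$$
|\beta_n(2)|+|\beta_n(4)|=O(n^{-r})\ \Longrightarrow\ \Phi(n)=cn^\alpha\{1+O(n^{-r})\},\quad\alpha_n=\alpha+O(n^{-r}) \tag{21}
$$

for some $c>0$. Put $\phi(n)=\log\{\Phi(n)/n^\alpha\}$ and $u(n)=\phi(2n)-\phi(n)$. Then $u(n)\to0$ and $u(2n)-u(n)=\beta_n(4)-2\beta_n(2)$. Summing along $n,2n,4n,\dots$ gives $u(n)=O(n^{-r})$. Summing again shows that $\lim_i\phi(2^in)$ exists and differs from $\phi(n)$ by $O(n^{-r})$. By regular variation this limit does not depend on $n$, and we call it $\log c$. Finally, $(\alpha_n-\alpha)\log2=u(n)-\beta_n(2)$, which completes (21).

By Lemma 5, $\hat\alpha_n\to\alpha$ in probability. Lemma 3(b) and the assumed coverage then give (20) for $\lambda=2$ and $\lambda=4$. Since $D_n(\lambda)-\beta_n(\lambda)=O_P(\Phi(n)^{-1/2})$, the premise of (21) holds with $r=\min(\delta,\alpha/4)$. Hence (7) holds and Theorem 1 applies. Formula (8) now forces $\sqrt{\Phi(n)}\beta_n(2)$ and $\sqrt{\Phi(n)}\beta_n(4)$ to be bounded. A second use of (21), with $r=\alpha/2$, gives (9). This proves (i).

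For the remaining parts, let $p\in\mathcal H$. Then $\sqrt{\Phi(n)}\|\beta_n\|$ is bounded, and it tends to zero if $p\in\mathcal H_0$. Let $\mathcal K$ be the set of limit points of

$$
\left(\sqrt{\Phi(n)}\,\beta_n(\lambda)/\tau(\lambda),\ \sigma(\lambda)/\tau(\lambda)\right)
$$

as $n\to\infty$, with $m\ge n$ arbitrary. This is a compact subset of $\mathbb R\times(0,1)$, and (8) gives

$$
\underline C(\gamma)=\min_{(y,r)\in\mathcal K}\mathbb P[|y+r\xi|\le z_\gamma].
$$

Part (ii) and the first claim of (iv) follow.

For (iii), the ratio of the densities of $|y+r\xi|$ and $|\xi|$ at $x\ge0$ is

$$
\frac1r\exp\left\{-\frac{y^2}{2r^2}-\frac{x^2}2\Big(\frac1{r^2}-1\Big)\right\}\cosh\frac{yx}{r^2}.
$$

Its logarithm is concave in $x^2$ and tends to $-\infty$. If the ratio is at least one at $x=0$, the difference of the two distribution functions first increases and then decreases to zero, so it is nonnegative. Otherwise the difference is negative near zero. Thus $\mathbb P[|y+r\xi|\le z_\gamma]\ge\gamma$ for all $\gamma$ if and only if $y^2\le r^2\log(1/r^2)$. Requiring this on $\mathcal K$ is exactly (10), and (iii) follows in view of (i).

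For the band, the distribution function of the Gaussian norm $\|Z\|$ is continuous and strictly increasing on $(0,\infty)$. By Theorem 1(i), $\sqrt{K_n}\,r_n$ converges in probability to its $\gamma$-quantile $r_\infty$. Anderson's inequality [1] states that adding a positive semidefinite matrix to the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. Applying it to finite-dimensional distributions, and using Theorem 1(ii), we obtain

$$
\liminf_n\mathbb P_p[\|D_n\|\le r_n]\ge\mathbb P[\|Y\|<r_\infty]\ge\mathbb P[\|Z\|<r_\infty]=\gamma.\qquad∎
$$

*Proof of Theorem 3.* In the notation (1), the two families are

$$
g_\vartheta(a,s)=\frac{\Gamma(1+a\vartheta)}{\Gamma(1+\vartheta)}s^\vartheta\quad(\vartheta=\theta/a>-1),\qquad g_\vartheta(a,s)=e^{\vartheta-(\vartheta/s)^{1/a}}\quad(\vartheta=b>0).
$$

They extend to jointly continuous functions for $\vartheta\in[-1,\infty]$ and $\vartheta\in[0,\infty]$ respectively. Each family is therefore bounded and equicontinuous near $(\alpha,c)$, and $g^*=\sup_\vartheta g_\vartheta(\alpha,c)$ lies in $[1,\infty)$.

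Consider samples satisfying (18). Fix $\eta$ with $4\eta<\alpha<1-4\eta$, and take $\delta<\epsilon/2$. Uniformly in $\vartheta$ and in $|a-\hat\alpha_n|\le n^{-\delta}$,

$$
\mathbb E_a^0\big[\,|g_\vartheta(a,S)-g_\vartheta(\alpha,c)|\ \big|\ \mathbf X_n\big]\to0. \tag{22}
$$

Indeed, on the event $|\log(Sn^a/k)|\le n^{-\epsilon}$ the integrand tends to zero uniformly. The complement has vanishing probability by Lemma 2, and the integral of $g_\vartheta(a,S)$ over it is at most $e^{-\sqrt k}$ by Lemma 1(b).

By (12) and (22), the supremum of the marginal likelihood is at least $\alpha^{-1}e^{\ell_n(\hat\alpha_n)}\{g^*-o(1)\}$. Lemma 1(a) then forces $|\tilde\alpha_n-\hat\alpha_n|\le n^{-\delta}$. Applying (22) at the fitted parameter $(\tilde\alpha_n,\tilde\vartheta_n)$ gives

$$
e^{\ell_n(\tilde\alpha_n)-\ell_n(\hat\alpha_n)}\,g_{\tilde\vartheta_n}(\alpha,c)\ge g^*-o(1).
$$

Hence $g_{\tilde\vartheta_n}(\alpha,c)\to g^*$ and $\sqrt k(\tilde\alpha_n-\hat\alpha_n)\to0$. By (22), the fitted posterior is within $o(1)$ of $\Pi^0_{\tilde\alpha_n}[\,\cdot\mid\mathbf X_n]$ in total variation, so Lemma 2 applies to it. From now on we may assume that $\lambda$ converges in $[2,\infty]$.

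(i) The plug-in interval covers exactly when $\sqrt{\Phi(n)}D_n(\lambda)$ lies between bounds of the form $\pm z_\gamma(1-\lambda^{-\alpha})^{1/2}+o_P(\tau(\lambda))$. We conclude as in Theorem 1(iii), noting that $\sigma(\lambda)\to\infty$ as $\lambda\to\infty$.

(ii) Put $V_n=\log(K_{n,m}/K_n)-\tilde\alpha_n\log(\lambda-1)$. The limiting interval covers only if $\sqrt{\Phi(n)}|V_n|\le z_\gamma+o_P(1)$. If $\lambda$ has a finite limit $\lambda_0$, then $V_n\to\log\{(\lambda_0^\alpha-1)/(\lambda_0-1)^\alpha\}<0$ in probability, so the coverage vanishes. If $\lambda\to\infty$, Lemma 5 gives

$$
\frac{\sqrt{\Phi(n)}\,V_n}{\log(\lambda-1)}=d_n-\sqrt{\Phi(n)}(\hat\alpha_n-\alpha_n)+o_P(1)
$$

for deterministic numbers $d_n$. Coverage requires the left side to lie in an interval of vanishing length. The probability of this tends to zero, because the limit of $\sqrt{\Phi(n)}(\hat\alpha_n-\alpha_n)$ is a nondegenerate Gaussian law.

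(iii) Write $a=\tilde\alpha_n$. Under the fitted posterior, the variables

$$
\sqrt k\log\frac{K_{n,m}}{k(\lambda^a-1)}\qquad\text{and}\qquad\sqrt k\log\frac{m^aS}{k(\lambda-1)^a}
$$

are asymptotically centered Gaussian, with variances $(1-\lambda^{-\alpha})^{-1}$ and $1$. Their centerings differ by $\sqrt k\,|\log\{(\lambda^a-1)/(\lambda-1)^a\}|$, which is of exact order $\sqrt k\lambda^{-a}$ for $\lambda\ge2$. If this difference vanishes, then $\lambda\to\infty$ and the variances agree as well. The Kolmogorov distance therefore vanishes if and only if $\lambda/k^{1/(2a)}\to\infty$. By (18), $k^{1/(2a)}$ is of exact order $\sqrt n$. ∎

*Proof of Corollary 1.* (i) The assumption gives $\#\{j:p_j>x\}=(L/x)^\alpha+O(x^{-\alpha/2})$ for all $x>0$. Let $F(x)$ be $1-e^{-x}$ or $\mu(x)$. Since $\mu'(x)=\mathbb E[(\alpha-\mathcal N_x)^{-1}]$, in both cases $|F'(x)|\le C/(1+x)$. With $c=L^\alpha\Gamma(1-\alpha)$,

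$$
\sum_jF(np_j)=\int_0^\infty F'(x)\,\#\{j:p_j>x/n\}\,dx=cn^\alpha\int F\,d\rho+O(n^{\alpha/2}).
$$

This gives the expansion of $\Phi(n)$, and also $\Psi_n(\alpha)=O(n^{\alpha/2})$. Since $-\Psi_n'\ge\Phi(n)$, we have $|\alpha_n-\alpha|\le|\Psi_n(\alpha)|/\Phi(n)$, and (9) follows. The version with $o$ follows by dominated convergence.

(ii) Define $\alpha\in(0,1)$ by $\sum_{i=1}^du_i^\alpha=1$. For $\alpha<\operatorname{Re}s<1$,

$$
\int_0^\infty\Phi(t)t^{-s-1}dt=\frac{\Gamma(1-s)}s\sum_jp_j^s=\frac{\Gamma(1-s)}s\,\frac{u_0^s}{1-\sum_{i=1}^du_i^s},
$$

and the integral diverges for real $s\le\alpha$. If $p$ were in $\mathcal H$, its index would be $\alpha$, and the left side would continue to $\alpha/2<\operatorname{Re}s<1$ with $\alpha$ as its only pole. But the right side has other poles there, as is familiar from the analysis of digital trees (Flajolet et al. [14]). Indeed, Dirichlet's approximation theorem gives $t_r\to\infty$ with $u_i^{\mathrm it_r}\to1$ for every $i$. By Hurwitz's theorem, the denominator then has zeros at $\alpha+\mathrm it_r+o(1)$. Hence $p\notin\mathcal H$, and Theorem 2(i) applies.

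(iii) By (1) it suffices to argue under $\Pi_\alpha^0$, for each $\alpha$. There $p_j=J_j/T$, where the $J_j$ are the points of a Poisson process with intensity $\rho$ and $T=\sum_jJ_j$. The variable $\Phi(tT)=\sum_j(1-e^{-tJ_j})$ has mean $t^\alpha$ and variance $(2-2^\alpha)t^\alpha$. It is asymptotically Gaussian, being a Poisson sum of bounded terms. Chebyshev's inequality along geometric sequences, together with monotonicity, gives $\Phi(tT)\sim t^\alpha$ almost surely. Thus $\Phi$ is regularly varying with index $\alpha$.

The variable $\limsup_tt^{-\alpha/2}|\Phi(tT)-t^\alpha|$ does not depend on the points above any positive level, so it is almost surely constant by Kolmogorov's zero-one law. The Gaussian limit forces this constant to be infinite. Hence $p\notin\mathcal H$ almost surely, and the second statement of Theorem 2(i) applies. ∎
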